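\documentclass[12pt]{article}

\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\bW}{{\boldsymbol{\mathcal W}}}
\newcommand{\bT}{{\boldsymbol{\mathcal T}}}
\newcommand{\calG}{{\mathcal G}}
\newcommand{\rank}{{\rm rank}}
\newcommand{\card}{{\rm card}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\begin{center}
{\Large \bf A Short Proof that the Tensor Trace Norm\\[.15truecm]
Is Not a Tight Convex Relaxation}\\
\vspace{.6truecm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We revisit the theorem of Romera-Paredes and Pontil which compares the
tensor trace norm with a convex relaxation of the tensor rank on the Euclidean
ball. Their proof evaluates that relaxation exactly on a sphere, and then builds
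tensors which lie on the sphere and satisfy a spectral constraint in every mode.
We give a proof of the full theorem which needs neither step. It uses only the
inequality $2t-t^2\leq 1$ and a diagonal tensor with one extra entry. The same
inequality shows that the tensor trace norm also fails to be tight when all the
dimensions are equal, a case which the original theorem does not cover.
\end{abstract}

\section{Introduction}

Convex methods for tensor completion commonly replace the average rank of the
matricizations of a tensor by the average of their trace norms, called the
tensor trace norm, see e.g. \cite{Gandy,Liu,Signoretto}. For matrices this
choice is optimal, in the sense that the trace norm is the convex envelope of
the rank on the spectral unit ball \cite{Fazel}. Romera-Paredes and Pontil
\cite[Prop.~3]{RP} showed that the analogous statement for tensors is false.
They introduced a second convex lower bound $\Omega_\alpha$ for the average rank
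and proved that, unless all the dimensions are equal, it exceeds the tensor
trace norm at infinitely many points of the spectral unit ball.

Their proof, which is the only one we know of, rests on two lemmas. The first
computes a conjugate function in order to show that the cardinality agrees with
its convex envelope on the boundary of a Euclidean ball. This phenomenon was
later studied through generalized conjugacies in \cite{Bittar,Chancelier}. The
second lemma constructs tensors of the spectral unit ball which lie exactly on
that boundary. There is no slack in this requirement, so the tensors have to be
balanced carefully. This is done by means of a singular value decomposition
involving a cyclic shift, and the spectral constraints are then checked by
expanding a quadratic form, mode by mode.

In this paper, we observe that the exact value of $\Omega_\alpha$ is never
needed. A one-line estimate shows that $\Omega_\alpha$ exceeds the tensor trace
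norm wherever the latter exceeds the smallest dimension. This is an open
condition, so a crude perturbation can meet it: one entry of size $\eps$, added
to a diagonal tensor, raises the trace norm by order $\eps$ and the spectral
norms only by order $\eps^2$.

Section \ref{sec:pre} fixes the notation, and Section \ref{sec:comp} contains
the whole proof. Section \ref{sec:equal}, on which that proof does not depend,
extends the negative result to tensors with equal dimensions. Section
\ref{sec:conclusion} closes with a summary and an open question.

\section{Preliminaries}
\label{sec:pre}

We adopt the setting and notation of \cite{RP}. We write $[k]=\{1,\dots,k\}$,
fix an order $N\geq 2$ and dimensions $p_1,\dots,p_N\geq 2$, and let $p_{\min}$
and $p_{\max}$ be the smallest and the largest dimension. The mode-$n$
matricization of a tensor $\bW\in\R^{p_1\times\cdots\times p_N}$ is the matrix
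$W_{(n)}$ which holds the entry at position $(i_1,\dots,i_N)$ in row $i_n$ and
in the column labelled by the remaining $N-1$ indices.

For an $a\times b$ matrix $A$, we let $\sigma(A)\in\R^{\min(a,b)}$ be the vector
of its singular values. Their sum is the trace norm $\|A\|_\tr$ and their
maximum is the spectral norm $\|A\|_\infty$. The Euclidean norm $\|\bW\|_2$ of
the entries of $\bW$ equals $\|\sigma(W_{(n)})\|_2$ for every $n$. The average
rank and the tensor trace norm are
$$
R(\bW)=\frac1N\sum_{n=1}^N\rank(W_{(n)}),\qquad
\|\bW\|_\tr=\frac1N\sum_{n=1}^N\|\sigma(W_{(n)})\|_1,
$$
and the spectral and Euclidean unit balls are
$$
\calG_\infty=\{\bW:\|W_{(n)}\|_\infty\leq 1,~\forall n\in[N]\},\qquad
\calG_2=\{\bW:\|\bW\|_2\leq 1\}.
$$

Let $\card(x)$ be the number of nonzero components of $x\in\R^d$. For
$\alpha>0$, let $\omega_\alpha^{**}$ be the convex envelope of $\card$ on the
ball $\{x:\|x\|_2\leq\alpha\}$, that is, the largest closed convex function from
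$\R^d$ to $\R\cup\{+\infty\}$ which does not exceed $\card$ on that ball. The
relaxation proposed in \cite{RP} is
$$
\Omega_\alpha(\bW)=\frac1N\sum_{n=1}^N
\omega_\alpha^{**}\left(\sigma(W_{(n)})\right).
$$
One of the matricizations has only $p_{\min}$ singular values, so
$\calG_\infty\subseteq\sqrt{p_{\min}}\,\calG_2$. Hence, for
$\alpha=\sqrt{p_{\min}}$, we have $\Omega_\alpha\leq R$ on $\calG_\infty$.

\section{Comparison of the Two Relaxations}
\label{sec:comp}

In this section, we prove the theorem of \cite{RP}. We begin by bounding
$\Omega_\alpha$ from below in terms of the tensor trace norm itself.

\begin{lemma}
\label{lem:bound}
For every $\alpha>0$ and every tensor $\bW$, we have
$\Omega_\alpha(\bW)\geq 2\|\bW\|_\tr-\alpha^2$.
\end{lemma}
\begin{proof}
Summing $1\geq 2|x_i|-x_i^2$ over the nonzero components of $x$ gives
\begin{equation}
\card(x)\geq 2\|x\|_1-\|x\|_2^2.
\label{eq:key}
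\end{equation}
Thus the continuous convex function $2\|x\|_1-\alpha^2$ lies below $\card$ on
the ball of radius $\alpha$, and hence below $\omega_\alpha^{**}$. Now take
$x=\sigma(W_{(n)})$ and average over $n$.
\end{proof}

For $\alpha=\sqrt{p_{\min}}$, this bound is larger than $\|\bW\|_\tr$ as soon as
$\|\bW\|_\tr>p_{\min}$. Our second lemma supplies such tensors.

\begin{lemma}
\label{lem:tensor}
If $N\geq 3$ and $p_{\min}<p_{\max}$, then $\|\bW\|_\tr>p_{\min}$ for infinitely
many $\bW\in\calG_\infty$.
\end{lemma}
\begin{proof}
Write $p=p_{\min}$, order the modes so that $p_N>p$, and let
$0<\eps\leq 1/(Np)$. Let $\bT$ be the tensor with entry $1$ at $(k,\dots,k)$ for
each $k\in[p]$, entry $\eps$ at $(1,\dots,1,2,p+1)$, and zeros elsewhere.

The position of $\eps$ contains three different values, so these $p+1$ positions
remain distinct when any one index is deleted. Hence the rows of each $T_{(n)}$
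have disjoint supports, and its nonzero singular values are the lengths of its
nonzero rows, namely
$$
\underbrace{1,\dots,1}_{p-1},\,\sqrt{1+\eps^2}\quad\text{if } n<N,
\qquad\qquad
\underbrace{1,\dots,1}_{p},\,\eps\quad\text{if } n=N.
$$
Therefore $\bW=\bT/\sqrt{1+\eps^2}$ belongs to $\calG_\infty$ and, since
$\eps/N\geq p\eps^2$,
$$
\|\bW\|_\tr\geq\frac{p+\eps/N}{\sqrt{1+\eps^2}}\geq p\sqrt{1+\eps^2}>p.
$$
Different values of $\eps$ give different tensors.
\end{proof}

The theorem follows at once.\footnote{In \cite{RP}, the hypothesis $N\geq 3$
appears in Lemma 2, on which Proposition 3 relies, but is not repeated in the
proposition. Appendix \ref{sec:hyp} shows that the first claim is false without
it.}

\begin{proposition}[Romera-Paredes and Pontil]
\label{prop:main}
Let $\alpha=\sqrt{p_{\min}}$. If $N\geq 3$ and $p_{\min}<p_{\max}$, then
$\Omega_\alpha(\bW)>\|\bW\|_\tr$ for infinitely many $\bW\in\calG_\infty$.
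Furthermore, whatever the order and the dimensions,
$\Omega_1(\bW)\geq\|\bW\|_\tr$ for all $\bW\in\calG_2$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:bound}, each tensor of Lemma \ref{lem:tensor} satisfies
$$
\Omega_\alpha(\bW)\geq 2\|\bW\|_\tr-p_{\min}>\|\bW\|_\tr.
$$
For the second claim, if $\|x\|_2\leq 1$ then every $|x_i|\leq 1$, and so
$\|x\|_1\leq\card(x)$. Hence $\|\cdot\|_1\leq\omega_1^{**}$, and we average over
the modes as before.
\end{proof}

The argument for the second claim is that of \cite{RP}, where the idea of
extending a diagonal tensor by one slice in a longer mode also originates.
Inequality \eqref{eq:key} is a weak form of the familiar Cauchy--Schwarz bound
$\card(x)\geq\|x\|_1^2/\|x\|_2^2$, see e.g. \cite{Lopes,Tropp}. The
orthogonality of the rows in Lemma \ref{lem:tensor} is a standard feature of
tensors with free support, see e.g. \cite{CVZ}.

\section{Extension to Equal Dimensions}
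\label{sec:equal}

When $p_{\min}=p_{\max}$, the function $\Omega_{\sqrt{p_{\min}}}$ never exceeds
the tensor trace norm on $\calG_\infty$, see Appendix \ref{sec:hyp}. In this
section, we show that inequality \eqref{eq:key} nevertheless yields a tighter
relaxation. As stressed in \cite{RP}, all matricizations have the same Euclidean
norm. We use this fact to cancel the quadratic term of \eqref{eq:key} against
the rank of another mode. Define
$$
\Theta(\bW)=\|\bW\|_\tr+\frac1N\left(\max_{n\in[N]}\|W_{(n)}\|_\tr
-\min_{n\in[N]}\|W_{(n)}\|_\tr\right).
$$

\begin{proposition}
\label{prop:equal}
The function $\Theta$ is a norm and $\|\cdot\|_\tr\leq\Theta\leq R$ on
$\calG_\infty$. For every $N\geq 3$ and all $p_1,\dots,p_N\geq 2$, the first
inequality is strict at some point of $\calG_\infty$, so the tensor trace norm
is not the convex envelope of $R$ on $\calG_\infty$.
\end{proposition}
\begin{proof}
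Write $t_n=\|W_{(n)}\|_\tr$. Then
$$
N\Theta(\bW)=\max_{m\neq n}\Big\{2t_n+\sum_{k\neq m,n}t_k\Big\}
$$
is a maximum of norms, and hence a norm. It is clear that
$\Theta\geq\|\cdot\|_\tr$. If $\bW\in\calG_\infty$ and $m\neq n$, then
$$
\rank(W_{(n)})\geq 2t_n-\|\bW\|_2^2,\qquad
\rank(W_{(m)})\geq\|\bW\|_2^2,\qquad
\rank(W_{(k)})\geq t_k,
$$
where $k$ runs over the other modes. The first inequality is \eqref{eq:key}, and
the others hold because all singular values lie in $[0,1]$. Adding them and
maximizing over $m\neq n$ gives $R(\bW)\geq\Theta(\bW)$.

Finally, let $N\geq 3$ and let $\bW$ have entry $1/\sqrt2$ at $(1,\dots,1,1)$
and at $(2,\dots,2,1)$, and zeros elsewhere. Then
$\bW\in\calG_2\subseteq\calG_\infty$, $t_1=\sqrt2$ and $t_N=1$, so that
$\Theta(\bW)>\|\bW\|_\tr$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We derived the theorem of Romera-Paredes and Pontil from a scalar inequality and
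a one-entry perturbation of a diagonal tensor. Their argument also determines
$\Omega_\alpha$ exactly on a sphere. Ours does not, and the theorem does not
require it. The same inequality shows that the tensor trace norm lies strictly
below the convex envelope of $R$ at every point of $\calG_\infty$ where two
matricizations have different trace norms. We do not know a description of that
envelope for $N\geq 3$, and finding one seems a natural next step.

\section*{Appendix}
\appendix

We check here that neither hypothesis can be dropped from the first claim of
Proposition \ref{prop:main}.

\section{Necessity of the Hypotheses}
\label{sec:hyp}

\begin{lemma}
Let $\alpha=\sqrt{p_{\min}}$. If $N=2$ or $p_{\min}=p_{\max}$, then
$\Omega_\alpha(\bW)\leq\|\bW\|_\tr$ for every $\bW\in\calG_\infty$.
\end{lemma}
\begin{proof}
In both cases every matricization has exactly $p=p_{\min}$ singular values, so
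$x=\sigma(W_{(n)})$ lies in the cube $[0,1]^p$. Each vertex $v$ of the cube has
$\|v\|_2\leq\alpha$, and therefore
$\omega_\alpha^{**}(v)\leq\card(v)=\sum_i v_i$. Since $x$ is a convex
combination of vertices, $\omega_\alpha^{**}(x)\leq\sum_i x_i=\|W_{(n)}\|_\tr$.
Averaging over $n$ completes the proof.
\end{proof}

\end{document}
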